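# The space needed for recursive quantile estimation in high-dimensional simulation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile of $Y=m(X)$ is estimated from $n$ evaluations of $m$ by a recursive procedure. The procedure reads $N\ge n$ independent copies of $X$, whose distribution is unknown, and keeps $S$ bits between observations, where $c\log^2N\le S\le n$. It is assumed that $Y$ has a bounded density which is bounded away from zero near the quantile, and that $N$ is at most polynomial in $n$. For analytic functions of infinitely many variables with weights $(j+1)^{-a}$, $a>1$, the minimax error is shown to be $N^{-1/2}+n^{-1/2}S^{-(a-1/2)}$ up to a factor $n^{o(1)}$. In particular, with polylogarithmic space no estimate gains more than logarithmic factors over order statistics, even for linear $m$. For additive $p$-smooth functions of $d$ variables, polylogarithmic space and $N\le n^{2+p/d}$, the minimax error is up to logarithmic factors the same as for arbitrary $p$-smooth functions, whereas linear space yields an exponent which is free of $d$.

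*AMS classification:* Primary 62G05; secondary 62L20, 65C05, 68Q17.

*Key words and phrases:* Curse of dimensionality, importance sampling, limited memory, minimax lower bound, quantile estimation, Robbins-Monro procedure.

## 1 Introduction

Let $Y$ have distribution function $G$, fix $\alpha\in(0,1)$, and let $q_\alpha$ be the $\alpha$-quantile of $Y$. We always assume that, for a given constant $L\ge1$, $Y$ has a density $g$ with

$$g\le L\ \text{ on }\mathbb R\qquad\text{and}\qquad g\ge 1/L\ \text{ on }[q_\alpha-1/L,\,q_\alpha+1/L]. \tag{1}$$

From $n$ independent copies of $Y$, order statistics estimate $q_\alpha$ with error of order $n^{-1/2}$. Recursions of the type introduced by Robbins and Monro (1951) reach the same order while storing only a few numbers (Tierney (1983)). In this classical situation, saving space does not affect the rate.

In a simulation model we have $Y=m(X)$, where copies of $X$ are cheap and evaluations of $m$ are expensive. Here $n$ evaluations can give a much smaller error than $n^{-1/2}$, because a surrogate of $m$ can be used to decide which inputs deserve an evaluation; see Enss et al. (2016), Kohler et al. (2018) and Kohler and Tent (2020).

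Kohler, Krzyżak and Walk (2014) combined this idea with the Robbins-Monro procedure. For $p$-smooth functions of $d\ge p$ variables they obtained the rate $n^{-1/2-p/(2d)}$ up to logarithmic factors, using about $n^2$ observations of $X$. Their Remark 1 points to a difficulty. The surrogate takes as much space as the order statistics, and a smaller surrogate is less accurate. This raises the question whether the difficulty belongs to their construction or to the problem itself. An estimate might, for example, rebuild parts of the surrogate when it needs them, or compensate for missing space by observing more inputs.

In this article we show that the difficulty belongs to the problem, for two standard ways of avoiding the curse of dimensionality. We consider arbitrary procedures which make one pass over $N$ inputs from an unknown distribution, evaluate $m$ at $n$ adaptively chosen points and keep $S\le n$ bits.

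The first model consists of analytic functions of infinitely many variables of decreasing importance, as used for systems driven by random fields (Cohen and DeVore (2015)). If the weights decay like $j^{-a}$ with $a>1$, if $S\ge c\log^2N$ and if $N$ is polynomial in $n$, then the minimax error is

$$n^{o(1)}\cdot\left(N^{-1/2}+n^{-1/2}\cdot S^{-(a-1/2)}\right). \tag{2}$$

Here $S^{-(a-1/2)}$ is essentially the accuracy of a surrogate which fits into the available space. So a Robbins-Monro importance sampling estimate with a stored surrogate has the best possible exponent, and no polynomial number of observations can replace space.

The second model consists of additive functions in a fixed dimension (Stone (1985)). With polylogarithmic space and $N\le n^{2+p/d}$, we show that additivity improves the minimax error by at most logarithmic factors. The curse of dimensionality thus returns for recursive estimates.

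Lower bounds on space for exact selection go back to Munro and Paterson (1980), and inference with limited memory is surveyed by Berg, Ordentlich and Shayevitz (2024). Closest to our lower bounds are those of Raz (2017), Garg, Raz and Tal (2018), Garg, Kothari and Raz (2020) and Dudeja and Hsu (2024). They concern learning or detecting a hidden vector from samples alone. In our problem the estimate can also query the hidden vector through $m$, often enough to read it many times, and we have to show that each query is worth little more than one Monte Carlo sample.

Several ingredients come from earlier work. The use of extractor properties and the truncation of paths with large likelihood ratio are due to the first three of these papers. Cutting a computation into blocks with few queries follows Borodin and Cook (1982). Distributions oscillating in a hidden direction appear in Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021), and our Fourier estimate is related to the anti-concentration theorem of Chakrabarti and Regev (2012). The upper bounds adapt known devices: evaluating $m$ only near the threshold (Li and Xiu (2010), Kohler et al. (2018)), sparse interpolation (Chkifa, Cohen and Schwab (2014)), Maurey's sampling argument (Pisier (1981)) and multilevel sampling (Heinrich (1998)).

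We write $I_A$ for the indicator and $|A|$ for the Lebesgue measure of a set $A$, and we put $\alpha_*=\min\{\alpha,1-\alpha\}$. A function is $(p,C)$-smooth if its partial derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$. The letters $c,c_1,c_2,\dots$ denote positive constants which do not depend on $n$, $S$ and $N$. The value of $c$ may change from place to place.

Section 2 contains the results and Section 3 the proofs.

## 2 Main results

Let $\mathcal M$ be a class of measurable functions with values in $[-1,1]$. A pair $(m,\mu)$ is *admissible* if $m\in\mathcal M$ and if $Y=m(X)$ satisfies (1) when $X$ has distribution $\mu$. Throughout, $1\le S\le n\le N$ and $N\ge10$.

An *$(n,S,N)$-estimate* has states $W_t\in\{0,1\}^S$, with $W_0$ fixed. Let $X_1,\dots,X_N$ be copies of $X$ and let $R_1,\dots,R_N$ be auxiliary random variables, all independent. Step $t\in\{1,\dots,N\}$ has two parts.

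1. Depending on $(W_{t-1},X_t,R_t)$, the estimate decides whether to evaluate $m$, and if so at which point. Any point of the domain is allowed.
2. It computes $W_t$ from $(W_{t-1},X_t,R_t)$ and from the function value, if there is one.

For every admissible pair, at most $n$ evaluations are made almost surely. The output $\hat q$ is a function of $W_N$. The rules are arbitrary measurable maps, which may depend on $t,n,S,N,\alpha,L$ and $\mathcal M$. Neither the current input nor the computation within a step counts towards $S$.

The estimate has *accuracy* $\epsilon$ if $\mathbf P\{|\hat q-q_\alpha|>\epsilon\}\le1/3$ for all admissible pairs. The minimax error $\epsilon_{n,S,N}(\mathcal M)$ is the infimum of the accuracies of all $(n,S,N)$-estimates.

Our upper bounds use the following recursion. Put $H=\lceil2L^3\log N\rceil$, $Z_0=0$ and

$$Z_{i+1}=\left[Z_i-\frac1L\cdot\big(\hat G_i(Z_i)-\alpha\big)\right]\quad(i=0,\dots,H-1),\qquad \hat q=Z_H. \tag{3}$$

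Here $[y]$ is a multiple of $1/N$ in $[-1,1]$ closest to $y$, and $\hat G_i$ estimates $G$ from fresh observations. If a surrogate $\tilde m$ of accuracy $\delta$ has been stored, we take fresh observations $X'_1,\dots,X'_{N_1},X''_1,\dots,X''_{N_2}$ and set

$$\hat G_i(z)=\frac1{N_1}\sum_{t=1}^{N_1}I_{\{\tilde m(X'_t)\le z\}}+\frac1{N_2}\sum_{t=1}^{N_2}I_{\{|\tilde m(X''_t)-z|\le\delta\}}\left(I_{\{m(X''_t)\le z\}}-I_{\{\tilde m(X''_t)\le z\}}\right). \tag{4}$$

This requires an evaluation of $m$ only if $|\tilde m(X''_t)-z|\le\delta$. The numbers $N_1$ and $N_2$ are specified in the proof of Lemma 3.

Let $1>b_1\ge b_2\ge\dots>0$ be summable. Let $\mathcal A(b)$ consist of the functions on $[-1/2,1/2]^{\mathbb N}$ which are continuous in the product topology, are infinitely differentiable in every finite set of variables, and satisfy

$$|\partial^\nu m|\le\nu!\cdot b^\nu,\qquad\text{where }\ \nu!=\prod_j\nu_j!\ \text{ and }\ b^\nu=\prod_jb_j^{\nu_j},$$

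for all finitely supported multi-indices $\nu$, including $\nu=0$.

**Theorem 1** *Let $\alpha\in(0,1)$, let $b$ be as above, and let $L$ be sufficiently large depending on $\alpha$ and $b$.*

*a) With $k=\lceil c_1(S+\log N)\rceil$ we have*

$$\epsilon_{n,S,N}(\mathcal A(b))\ge c_2\left(\frac1{\sqrt N}+b_{k+1}\sqrt{\frac{k}{n\log N}}\right).$$

*The same bound holds for the subclass of linear functions in $\mathcal A(b)$.*

*b) Assume $\sum_jb_j^\tau<\infty$ for some $\tau\in(0,1)$, and put $r=1/\tau-1/2$. If $S\ge c_3\log^2N$, then the estimate (3), (4) with a suitable surrogate gives*

$$\epsilon_{n,S,N}(\mathcal A(b))\le c_4\log^{r+3/2}(N)\left(\frac1{\sqrt N}+\frac{S^{-r}}{\sqrt n}\right).$$

Letting $\tau$ decrease to $1/a$, we obtain the exact exponent.

**Corollary 1** *In Theorem 1 let $b_j=(j+1)^{-a}$ with $a>1$, and fix $A\ge1$. If $S\ge c\log^2N$ with $c$ sufficiently large and $N\le n^A$, then $\epsilon_{n,S,N}(\mathcal A(b))$ is given by (2) as $n\to\infty$.*

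The dependence of $c_3$ on $\tau$ causes no difficulty here. If $S$ is at most polylogarithmic, then any fixed $\tau\in(1/a,1)$ already gives the upper bound in (2).

Next we consider a fixed dimension $d$. Let $\mathcal H$ be the class of $(p,C)$-smooth functions $m:[0,1]^d\to[-1,1]$. Let $\mathcal H_{add}$ be the subclass of functions of the form $m(x)=m_1(x_1)+\dots+m_d(x_d)$.

**Theorem 2** *Let $\alpha\in(0,1)$, $p,C>0$ and $d\in\mathbb N$, and let $L$ be sufficiently large depending on these numbers. Put $\sigma=S+\log N$.*

*a) We have*

$$\epsilon_{n,S,N}(\mathcal H_{add})\ge c_5\left(\frac1{\sqrt N}+\frac1{\sqrt{n\sigma\log N}}\left(\frac n{\sigma^dN}\right)^{p/(d+p)}\right).$$

*b) If $S\ge c_6\log^2N$, then*

$$\epsilon_{n,S,N}(\mathcal H_{add})\le c_7\log^{p+1/2}(N)\left(\frac1{\sqrt N}+\frac{S^{-p}}{\sqrt n}\right).$$

*c) If $S\ge c_6\log^2N$, then*

$$\epsilon_{n,S,N}(\mathcal H)\le c_7\log^{3/2+p/d}(N)\left(\frac1{\sqrt N}+\frac1{\sqrt n}\left(\frac nN\right)^{p/(d+p)}+n^{-1/2-p/d}\right).$$

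For $N\le n^{2+p/d}$, the last term in c) is at most the second one. Hence a) and c) have the following consequence.

**Corollary 2** *In Theorem 2 assume $N\le n^{2+p/d}$ and $c_6\log^2N\le S\le\log^AN$ for a fixed $A$. Then, up to powers of $\log n$, every class $\mathcal M$ with $\mathcal H_{add}\subseteq\mathcal M\subseteq\mathcal H$ has the same minimax error*

$$N^{-1/2}+n^{-1/2}\cdot(n/N)^{p/(d+p)}.$$

**Remark 1.** In Corollary 1, space $S=n$ and $N\ge n^{2a}$ observations give the error $n^{-a+o(1)}$. With polylogarithmic space, Theorem 1 a) gives the lower bound $n^{-1/2}$ up to logarithmic factors, however large $a$ is. The proof of this bound remains valid if the estimate is shown the whole function $m$ in each of its $n$ evaluation steps.

**Remark 2.** Expectations behave differently. In the proof of Theorem 1 b), take $s$ of order $n$ and treat the selected terms one after another. Replace $P_\nu(x)$ by its average over about $N/n$ fresh observations, and add the term to a running sum. By (13), this estimates $\mathbf Em(X)$ with error $O_{\mathbf P}(n^{-r}+\sqrt{n/N})$, where $r>1/2$, and it needs only $O(\log^2N)$ bits.

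**Remark 3.** Let $N=n^2$, which is the order of the number of inputs used by Kohler, Krzyżak and Walk (2014), and let $1/2\le p\le d$. Up to logarithmic factors, the minimax error for additive models is $n^{-1}$ with linear space and $n^{-1/2-p/(d+p)}$ with polylogarithmic space.

**Remark 4.** Our lower bounds use that $\mu$ is unknown, and they say nothing about a known input distribution. We do not claim that Theorem 2 a) is sharp when $S$ is a power of $n$ or when $N>n^{2+p/d}$.

## 3 Proofs

### 3.1 Auxiliary results

We use two published inequalities. Put $\hat f(\xi)=\int f(x)e^{2\pi i\langle\xi,x\rangle}dx$. Beckner (1975) proved that for $2\le\gamma<\infty$, $\gamma'=\gamma/(\gamma-1)$ and $f\in L_1(\mathbb R^k)\cap L_{\gamma'}(\mathbb R^k)$,

$$\|\hat f\|_\gamma\le\left(\gamma'^{1/\gamma'}/\gamma^{1/\gamma}\right)^{k/2}\|f\|_{\gamma'}.$$

For $f_A=I_A/|A|$ we have $\|f_A\|_{\gamma'}^\gamma=1/|A|$. Since $\gamma'^{\gamma/\gamma'}\le e$, this gives

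$$\int_{\mathbb R^k}|\hat f_A(\xi)|^\gamma\,d\xi\le\frac{(e/\gamma)^{k/2}}{|A|}. \tag{5}$$

For a real function $h$ on a discrete cube $\{-1,1\}^D$ with the uniform distribution, put $\hat h(U)=\mathbf E\{h(\theta)\prod_{j\in U}\theta_j\}$. The inequality of Bonami (1970) states

$$\sum_U\rho^{\#U}\,\hat h(U)^2\le\|h\|_{1+\rho}^2\qquad(0<\rho\le1). \tag{6}$$

We also use standard facts about the Kullback-Leibler divergence: the chain rule, monotonicity under mappings, and the upper bound by the $\chi^2$-divergence. By Pinsker's inequality, a divergence of at most $1/100$ implies a total variation distance below $1/10$.

**Lemma 1** *a) Suppose that two admissible pairs have quantiles at distance $\Delta$, and that the corresponding laws of $W_N$ have total variation distance less than $1/3$. Then the estimate has no accuracy $\epsilon<\Delta/2$.*

*b) If some admissible pair satisfies (1) with $L/2$ in place of $L$, then $\epsilon_{n,S,N}(\mathcal M)\ge c/\sqrt N$.*

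**Proof.** a) Otherwise, the event that $\hat q$ is within $\epsilon$ of the first quantile has probability at least $2/3$ for the first pair and at most $1/3$ for the second.

b) Multiply $\mu$ by the density $1+\eta(I_{\{m\le q_\alpha\}}-\alpha)$, where $\eta=1/(10L^2\sqrt N)$. This changes $g$ by a factor in $[1/2,3/2]$ and $G(q_\alpha)$ by $\eta\alpha(1-\alpha)$. The quantile moves by at least $\eta\alpha(1-\alpha)/L$ and by at most $1/L$, so the new pair is admissible. The divergence between the two laws of the whole sample is at most $N\eta^2\le1/100$. Now apply a). $\square$

**Lemma 2** *If $\mathbf E\{|\hat G_i(Z_i)-G(Z_i)|\}\le\epsilon$ for all $i$, then (3) satisfies $\mathbf E|Z_H-q_\alpha|\le c(\epsilon+1/N)$.*

**Proof.** We have $q_\alpha\in[-1,1]$. By (1), for $z\in[-1,1]\setminus\{q_\alpha\}$ the quotient $(G(z)-\alpha)/(z-q_\alpha)$ lies in $[1/(2L^2),L]$. Hence

$$\mathbf E|Z_{i+1}-q_\alpha|\le\left(1-\frac1{2L^3}\right)\mathbf E|Z_i-q_\alpha|+\frac\epsilon L+\frac1N.$$

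Iterating $H$ times proves the assertion. $\square$

**Lemma 3** *Let $S\ge c\log^2N$ with $c$ sufficiently large. Suppose that a randomized construction of a surrogate $\tilde m$ uses at most $n/2$ steps and $S/2$ bits, and aborts with probability at most $1/20$. Suppose further that for all $m\in\mathcal M$ and all $x$,*

$$\mathbf P\{\text{no abort and }|\tilde m(x)-m(x)|>\delta\}\le1/N.$$

*Then $\epsilon_{n,S,N}(\mathcal M)\le c\sqrt{\log N}\cdot(N^{-1/2}+\delta n^{-1/2})$.*

**Proof.** After truncating $\tilde m$ to $[-1,1]$ we may assume $1/N\le\delta\le2$. By Fubini's theorem and Markov's inequality, with probability at least $9/10$ there is no abort and $\mu\{|\tilde m-m|>\delta\}\le20/N$. Condition on such a surrogate. By (1),

$$\mu\{|\tilde m-z|\le\delta\}\le4L\delta+20/N\le c_8\delta\qquad\text{for all }z.$$

In (4) choose $N_1=\lfloor N/(4H)\rfloor$ and $N_2=\min\{N_1,\lfloor n/(40c_8H\delta)\rfloor\}$. Both are positive, because $N\ge n\ge c\log^2N$.

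The recursion takes at most $N/2$ steps and $O(\log N)$ further bits. Its expected number of evaluations is at most $n/40$. We stop it if it asks for more than $n/2$ evaluations, which happens with probability at most $1/20$.

Without this stopping, (4) has bias at most $20/N$ and standard deviation at most

$$N_1^{-1/2}+(c_8\delta/N_2)^{1/2}\le c\sqrt H\cdot\left(N^{-1/2}+\delta n^{-1/2}\right).$$

Lemma 2 and Markov's inequality give the asserted accuracy outside a further event of probability $1/20$. $\square$

### 3.2 Proof of Theorem 1

Steps 1 to 3 prove a), and steps 4 and 5 prove b). Fix an $(n,S,N)$-estimate. Since $b$ is decreasing and summable, $jb_j\to0$. Hence we can choose $c_1\ge4$ such that $\beta=b_{k+1}$ satisfies $k\beta\le\alpha_*b_1$. Note that $k\ge4\log N$ and $N2^S+1<e^k$.

Put $\lambda_0=(e^7\log N/(2k))^{1/2}$. Because $\beta/b_1\le1/k\le\lambda_0$, there is $M\in\mathbb N$ with $\lambda=M\beta/b_1\in[\lambda_0,2\lambda_0]$. Write $x'=(x_2,\dots,x_{k+1})$ and $q=b_1(\alpha-1/2)$. For $\theta\in[-1/2,1/2]^k$ define

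$$m_\theta(x)=b_1x_1+\beta\langle\theta,x'\rangle,\qquad\psi_\theta(x)=\sin\big(2\pi M(m_\theta(x)-q)/b_1\big).$$

Then $m_\theta$ is a linear function in $\mathcal A(b)$. Under $\mu_0$, let $(x_1,x')$ be uniform on $[-1/2,1/2]^{k+1}$ and let all other coordinates vanish. Put

$$d\mu_1=(1+\eta\psi_\theta)\,d\mu_0,\qquad\eta=\alpha_*/(20\sqrt n).$$

This is a probability measure, because $\psi_\theta$ runs through $M$ full periods as a function of $x_1$. Subscripts $0$ and $1$ on $\mathbf P$ and $\mathbf E$ refer to $\mu_0$ and $\mu_1$.

*The first step of the proof* chooses $\theta$ such that steps without an evaluation retain almost no information about $\psi_\theta$.

Fix a time $t$ and a state $W_{t-1}=w$. For given $(x_1,R_t)$, the rule of step $t$ partitions the cube of all $x'$ into a set $E$, on which $m$ is evaluated, and sets $A_v$ $(v\in\{0,1\}^S)$, on which $m$ is not evaluated and $W_t=v$. This partition does not depend on $\theta$. Call $A_v$ large if $|A_v|\ge2^{-S}/N$. The other sets $A_v$ have total measure at most $1/N$. Put

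$$\Phi_{t,w}(\theta)=\mathbf E_0\sum_{v:\,A_v\text{ large}}|A_v|\cdot|\hat f_{A_v}(\lambda\theta)|^2,$$

where the expectation is over $(x_1,R_t)$.

Let $\gamma=e^7/\lambda^2$, so that $2\le\gamma\le2k/\log N$. If $|A|\ge e^{-k}$, then (5) gives

$$\int_{[-1/2,1/2]^k}|\hat f_A(\lambda\theta)|^\gamma\,d\theta\le e^k\left(\frac e{\gamma\lambda^2}\right)^{k/2}=e^{-2k}.$$

By Jensen's inequality, $\int\Phi_{t,w}(\theta)^{\gamma/2}d\theta\le e^{-2k}$. Therefore the set $\{\theta:\Phi_{t,w}(\theta)>1/N\}$ has measure at most $N^{\gamma/2}e^{-2k}\le e^{-k}$. The same bound holds for $|\hat f_A(\lambda\theta)|^2$ when $A$ is the whole cube. Since $N2^S+1<e^k$, there exists $\theta$ with

$$\Phi_{t,w}(\theta)\le\frac1N\ \text{ for all }t,w,\qquad\left|\mathbf E_0\,e^{2\pi i\lambda\langle\theta,x'\rangle}\right|\le\frac1{\sqrt N}\le\frac12. \tag{7}$$

We fix this $\theta$.

*The second step of the proof* shows that $(m_\theta,\mu_0)$ and $(m_\theta,\mu_1)$ are admissible, and that their quantiles differ by at least

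$$\frac{\eta\beta}{6\pi\lambda}\ge c\cdot b_{k+1}\sqrt{\frac k{n\log N}}. \tag{8}$$

The variable $V=\beta\langle\theta,x'\rangle$ satisfies $|V|\le\alpha_*b_1/4$ and $\mathbf E_0V=0$. Under $\mu_0$ and given $x'$, the output is uniform on $[V-b_1/2,V+b_1/2]$. So its quantile is $q$, and its density is at most $1/b_1$, with equality within distance $3\alpha_*b_1/4$ of $q$.

Under $\mu_1$ this density is multiplied by a factor in $[1/2,3/2]$. Integration over $x_1$ yields

$$\mathbf P_1\{Y\le q\}-\alpha=\frac\eta{2\pi M}\Big(\mathbf E_0\cos\big(2\pi\lambda\langle\theta,x'\rangle-2\pi M\alpha\big)-1\Big).$$

By (7), the absolute value of this difference lies between $\eta/(4\pi M)$ and $\eta/(\pi M)$. So the quantile moves by at least $b_1\eta/(6\pi M)$, which is (8), and by at most $2b_1\eta/\pi\le\alpha_*b_1/4$. Both pairs therefore satisfy (1) whenever $L\ge2/(\alpha_*b_1)$.

*The third step of the proof* bounds the divergence between the two laws of $W_N$.

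Fix $t$ and $w$. Let $O$ consist of $(x_1,R_t)$ together with $x'$ if $x'\in E$, and together with the label $v$ if $x'\in A_v$. For both pairs, $W_t$ is the same function of $O$. The law of $O$ under $\mu_1$ has density $1+\eta\mathbf E_0\{\psi_\theta|O\}$ with respect to its law under $\mu_0$.

For fixed $x_1$, the function $\psi_\theta$ is the imaginary part of $e^{2\pi i\lambda\langle\theta,x'\rangle}$ times a constant of modulus one. Hence

$$|\mathbf E_0\{\psi_\theta|O\}|\le|\hat f_{A_v}(\lambda\theta)|\qquad\text{on }\{x'\in A_v\}. \tag{9}$$

On $E$ and on the sets $A_v$ which are not large we use $|\psi_\theta|\le1$. By (7), (9) and $\mu_0\le2\mu_1$, the divergence between the two transition laws is at most

$$\eta^2\left(\mathbf P_0\{x'\in E\}+\frac2N\right)\le\eta^2\left(2\,\mathbf P_1\{\text{step }t\text{ evaluates }m\mid W_{t-1}=w\}+\frac2N\right). \tag{10}$$

The states form a Markov chain under both distributions. We average (10) over $W_{t-1}$ under $\mathbf P_1$ and sum over $t$. By the chain rule, the divergence for $W_N$ is at most

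$$\eta^2(2n+2)\le1/100. \tag{11}$$

Part a) follows from (8), (11) and both parts of Lemma 1.

*The fourth step of the proof* expands $m\in\mathcal A(b)$ into a series.

Put $y_0=0$, $y_l=1/(l+1)$ for $l\ge1$, and $P_\nu(x)=\prod_j\prod_{l<\nu_j}(x_j-y_l)$. Let $D_\nu$ be the tensor product divided difference of $m$ with nodes $y_0,\dots,y_{\nu_j}$ in the $j$-th variable. We claim

$$m=\sum_\nu D_\nu P_\nu,\qquad|D_\nu|\le b^\nu,\qquad|P_\nu|\le1. \tag{12}$$

The bound on $P_\nu$ is clear. Any divided difference of order $\nu$ is an average of $\partial^\nu m/\nu!$, which gives the bound on $D_\nu$. Moreover, $\sum_\nu b^\nu=\prod_j(1-b_j)^{-1}<\infty$.

Suppose that $x$ has finitely many nonzero coordinates, and apply Newton's formula with remainder of order $l$ in each of them. The remainder terms are bounded in total by $\sum_{\nu:\max_j\nu_j=l}b^\nu$, which tends to zero as $l\to\infty$. Such $x$ are dense and both sides of the expansion are continuous, so (12) follows.

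*The fifth step of the proof* constructs the surrogate. The coefficient $D_\nu$ is a linear combination of $\prod_j(1+\nu_j)$ values of $m$, and

$$c_9:=\sum_\nu(b^\nu)^\tau\prod_j(1+\nu_j)=\prod_j(1-b_j^\tau)^{-2}<\infty.$$

Let $s=\lfloor S/(c_{10}\log N)\rfloor$, where $c_{10}$ is large. Then $s\ge1$ if $c_3$ is large enough. Put $\Lambda=\{\nu:b^\nu\ge N^{-1/(\tau(1-\tau))}\}$. This set has at most $c_9N^{1/(1-\tau)}$ elements, each with $\sum_j\nu_j\le c\log N$, and $\sum_{\nu\notin\Lambda}b^\nu\le c_9N^{-1/\tau}$.

Select each $\nu\in\Lambda$ independently with probability $\pi_\nu=\min\{1,s(b^\nu)^\tau\}$, and set

$$\tilde m=\sum_{\nu\text{ selected}}\frac{D_\nu}{\pi_\nu}\cdot P_\nu.$$

If $\pi_\nu<1$, then $b^\nu/\pi_\nu\le s^{-1/\tau}$. Hence the variance of $\tilde m(x)$ is at most

$$\sum_{\nu:\,\pi_\nu<1}\frac{(b^\nu)^2}{\pi_\nu}\le s^{-2/\tau}\sum_\nu\pi_\nu\le c_9s^{-2r}. \tag{13}$$

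By (12) and Bernstein's inequality, for each $x$ we have $|\tilde m(x)-m(x)|\le cs^{-r}\log N$ with probability at least $1-1/N$.

The expected number of evaluations needed for the selected coefficients is at most $c_9s$. We abort if the actual number exceeds $20c_9s$. Otherwise we compute the numbers $D_\nu/\pi_\nu$ one after another, with one evaluation per step, and round each summand to a multiple of $N^{-1-1/\tau}$. The total rounding error is at most $cs^{-1/\tau}$.

The nodes $y_0,\dots,y_l$ are at least $(l+1)^{-2}$ apart, so all weights in these sums are bounded by $\exp(c\log^2N)$. One accumulator of $c\log^2N$ bits therefore suffices. Since $|D_\nu|/\pi_\nu\le1$, each index and each finished coefficient takes $c\log N$ bits. For large $c_{10}$ and $c_3$, the construction thus uses at most $S/2$ bits and $n/2$ steps. Lemma 3 with $\delta=cS^{-r}\log^{r+1}N$ proves b). $\square$

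### 3.3 Proof of Theorem 2

In fixed dimension the state can hold complete inputs, up to a negligible rounding error, so a bound like (10) fails for single steps. We work with long blocks of steps instead. Steps 1 to 5 prove a), and step 6 proves b) and c). Fix an $(n,S,N)$-estimate and put

$$K=\left\lceil(\sigma^dN/n)^{1/(d+p)}\right\rceil,\qquad Q=\left\lceil\frac S{\log N}\right\rceil,\qquad T=\left\lceil\frac{NQ}n\right\rceil,\qquad\eta=\frac{c_{11}}{\sqrt{n\sigma\log N}},$$

where $c_{11}\le1/2$ will be chosen small. Then $Q\le n$, $T\le N$ and $\sigma/2\le Q\log N\le\sigma$.

*The first step of the proof* defines the two pairs to be compared.

Let $\varphi$ be infinitely differentiable, supported in $(0,1)$, and affine on $[1/4,3/4]$ with image $[-1,1]$ there. For $\theta\in\{-1,1\}^{d\times K}$ put

$$m_\theta(x)=\kappa\,\varphi(2x_1-1)+\delta\sum_{i=1}^d\sum_{j=1}^K\theta_{ij}\,\varphi(2Kx_i-j+1),\qquad\delta=\frac{\alpha_*\kappa}{4d}\cdot K^{-p}.$$

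In each variable the bumps have disjoint supports. So $m_\theta\in\mathcal H_{add}$ if $\kappa\in(0,1]$ is a sufficiently small constant. Put $q=(1-d)\delta$, and let $\mu_0$ be the following mixture.

- With probability $\delta$, draw $J$ uniformly from $\{1,\dots,K\}^d$ and independently $V$ uniformly from $[-1,1]^d$. Determine $x_i$ by $2Kx_i-J_i+1\in[1/4,3/4]$ and $\varphi(2Kx_i-J_i+1)=V_i$. Then $m_\theta(x)=\delta\sum_i\theta_{iJ_i}V_i$.
- With probability $1-\delta$, put $x_2=\dots=x_d=1$. Draw $x_1$ with $2x_1-1\in[1/4,3/4]$ such that $m_\theta(x)=\kappa\varphi(2x_1-1)$ is uniform on $[q-\alpha'\kappa/2,\,q+(1-\alpha')\kappa/2]$.

Here $\alpha'$ solves $(1-\delta)\alpha'+\delta/(2^dd!)=\alpha$, so that $\min\{\alpha',1-\alpha'\}\ge\alpha_*/2$. The measure $\mu_0$ does not depend on $\theta$.

On the first component, $J$ and $V$ are functions of $x$, and we put

$$\psi_\theta(x)=\chi_J(\theta)\prod_{i=1}^d\operatorname{sign}(V_i),\qquad\text{where }\ \chi_J(\theta)=\prod_{i=1}^d\theta_{iJ_i}.$$

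On the second component we put $\psi_\theta=0$. Let $d\mu_1=(1+\eta\psi_\theta)\,d\mu_0$.

Within the first component, the event $\sum_i\theta_{iJ_i}V_i\le1-d$ has probability $1/(2^dd!)$. On this event all summands are negative almost surely, so $\psi_\theta=(-1)^d$. Consequently,

$$\mathbf P_0\{Y\le q\}=\alpha,\qquad|\mathbf P_1\{Y\le q\}-\alpha|=\frac{\eta\delta}{2^dd!}.$$

Under both distributions, the density of $Y$ is at most $2/\kappa+1$, and it is at least $1$ within distance $\alpha_*\kappa/4$ of $q$. Therefore both pairs are admissible for large $L$, and their quantiles differ by at least

$$c\,\eta\delta\ge\frac c{\sqrt{n\sigma\log N}}\left(\frac n{\sigma^dN}\right)^{p/(d+p)}. \tag{14}$$

*The second step of the proof* divides the computation into blocks.

A value $m_\theta(x)$ is determined by $x$ and by $d$ entries $\theta_{1j_1},\dots,\theta_{dj_d}$, whose positions depend only on $x$. We call these positions and entries the *record* of the evaluation. There are at most $(2K)^d$ records.

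A block starts from a pair consisting of a time and a state. It ends after $T$ steps, after $Q$ evaluations or at time $N$, whichever comes first, and the next block starts there. Time $N$ is reached after at most $N/T+n/Q+1\le3n/Q$ blocks. Since the inputs are independent and identically distributed, we may give each block its own fresh inputs, which we denote by $X_1,\dots,X_T$.

Fix a start. For $0\le u\le T$, let $\xi_u$ consist of the time and the state after $u$ steps of the block, and of the list of all records obtained so far in the block. After the end of the block, $\xi_u$ stays constant. For each $\theta$ this is a Markov chain.

Since $\log K\le c\log N$, there is $B=c_{12}\sigma$ such that $N^2$, the number of starts, and the number of possible values of $\xi_u$ are all at most $e^B$.

*The third step of the proof* introduces a modification $\tilde{\mathbf P}$ of $\mathbf P_1$ and represents its likelihood ratios.

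Fix $\theta$ and a start. We define $\tilde{\mathbf P}$ recursively in $u$. Put

$$\ell_u(\xi,\theta)=\frac{\tilde{\mathbf P}\{\xi_u=\xi\}}{\mathbf P_0\{\xi_u=\xi\}},\qquad\bar\ell_u=\ell_u\cdot I_{\{\ell_u\le2\}},$$

with $0/0=0$. Under $\tilde{\mathbf P}$, the input $X_{u+1}$ is drawn from $\mu_1$ if $\ell_u(\xi_u,\theta)\le2$, and from $\mu_0$ otherwise. Thus $\tilde{\mathbf P}$ is absolutely continuous with respect to $\mathbf P_0$, and

$$\ell_u(\xi_u,\theta)=\mathbf E_0\left\{\ell_{u-1}(\xi_{u-1},\theta)+\eta\,\bar\ell_{u-1}(\xi_{u-1},\theta)\,\psi_\theta(X_u)\,\Big|\,\xi_u\right\}.$$

Given $\xi_{u-1}$, the variable $\xi_u$ is independent of everything that happened in the first $u-1$ steps. Induction therefore yields

$$\ell_u(\xi_u,\theta)-1=\eta\cdot\mathbf E_0\left\{\sum_{v=1}^u\bar\ell_{v-1}(\xi_{v-1},\theta)\,\psi_\theta(X_v)\,\Big|\,\xi_u\right\}. \tag{15}$$

In particular, $|\ell_u(\xi_u,\theta)-1|\le2\eta T\le N$.

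*The fourth step of the proof* finds one $\theta$ such that, for all starts and all $u$ and $\xi$,

$$\mathbf P_0\{\xi_u=\xi\}\ge e^{-4B}\quad\text{implies}\quad|\ell_u(\xi,\theta)-1|\le c_{13}\,\eta B. \tag{16}$$

The constant $c_{13}$ will not depend on $c_{11}$.

Fix a start, $u$ and $\xi$. Let $\Theta_\xi$ be the set of all $\theta$ which agree with the records listed in $\xi$. For other $\theta$, the event $\{\xi_u=\xi\}$ is empty. If $\Theta_\xi\ne\emptyset$, choose $\theta^*\in\Theta_\xi$, let $\xi^*_v$ be the chain run with $\theta^*$, and put $A=\{\xi^*_u=\xi\}$.

A run which ends in $\xi$ uses only the entries of $\theta$ listed in $\xi$. Hence for every $\theta\in\Theta_\xi$ we have $\{\xi_u=\xi\}=A$, and $\xi_v=\xi^*_v$ on $A$ for all $v\le u$.

Assume $\mathbf P_0(A)\ge e^{-4B}$. Let $\Theta\subseteq\Theta_\xi$ be any set of uniform probability at least $e^{-4B}$, and write $\operatorname{av}_\Theta$ for the average over $\theta\in\Theta$. By (15),

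$$\operatorname{av}_\Theta\big(\ell_u(\xi,\theta)-1\big)=\eta\cdot\mathbf E_0\left\{\sum_{v=1}^uF_v\,\Big|\,A\right\},\qquad F_v=\operatorname{av}_\Theta\big(\bar\ell_{v-1}(\xi^*_{v-1},\theta)\,\psi_\theta(X_v)\big). \tag{17}$$

Under $\mu_0$, the sign $\prod_i\operatorname{sign}(V_i)$ is symmetric and independent of $J$. So the $F_v$ are martingale differences, and $|F_v|\le2$.

Let $h_v(\theta)$ be $\bar\ell_{v-1}(\xi^*_{v-1},\theta)\,I_\Theta(\theta)$ divided by the uniform probability of $\Theta$. This function is determined by the first $v-1$ steps, and $\|h_v\|_{1+1/B}\le2e^4$. The $\chi_J$ are distinct monomials of degree $d$. Hence (6) with $\rho=1/B$ bounds the conditional variance of $F_v$ by

$$\delta K^{-d}\sum_J\big(\mathbf E_\theta\{h_v(\theta)\chi_J(\theta)\}\big)^2\le4e^8\,\delta\,(B/K)^d,$$

where $\mathbf E_\theta$ refers to the uniform distribution. By the choice of $K$ and $T$, the right-hand side multiplied by $T$ is at most $c_{14}B$.

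Using $e^y\le1+y+y^2$ for $|y|\le1$ and conditioning successively, we get $\mathbf E_0\exp(\pm\frac12\sum_{v\le u}F_v)\le e^{c_{14}B/4}$. Jensen's inequality then gives

$$\left|\mathbf E_0\left\{\sum_{v=1}^uF_v\,\Big|\,A\right\}\right|\le2\log\frac{e^{c_{14}B/4}}{\mathbf P_0(A)}\le\left(\frac{c_{14}}2+8\right)B=:c_{13}B.$$

Compare this with (17). The set of all $\theta\in\Theta_\xi$ with $\ell_u(\xi,\theta)-1>c_{13}\eta B$ must have uniform probability less than $e^{-4B}$, since otherwise it could serve as $\Theta$. The same holds for the set where $\ell_u(\xi,\theta)-1<-c_{13}\eta B$.

There are at most $2e^{3B}$ choices of the start, $u$, $\xi$ and the sign. As $2e^{-B}<1$, some $\theta$ avoids all these exceptional sets, and this $\theta$ satisfies (16).

*The fifth step of the proof* completes the lower bound.

Fix this $\theta$. Since $\sigma\le2n\log N$, we have $c_{13}\eta B\le1$ if $c_{11}$ is small. The values $\xi$ not covered by (16) have total $\mathbf P_0$-probability at most $e^{-3B}\le N^{-6}$. So, for every start and every $u$,

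$$\mathbf E_0\big(\ell_T(\xi_T,\theta)-1\big)^2\le c_{13}^2\eta^2B^2+N^{-4},\qquad\tilde{\mathbf P}\{\ell_u(\xi_u,\theta)>2\}\le2N^{-5}. \tag{18}$$

Now run every block according to its modified law $\tilde{\mathbf P}$. By absolute continuity there are still at most $n$ evaluations. The successive starts form a Markov chain under both $\tilde{\mathbf P}$ and $\mathbf P_0$, and the next start is a function of $\xi_T$. By the chain rule and (18), the divergence of the law of $W_N$ under $\tilde{\mathbf P}$ from its law under $\mathbf P_0$ is at most

$$\frac{3n}Q\left(c_{13}^2\eta^2B^2+N^{-4}\right)\le c\,\eta^2n\sigma\log N+3N^{-3}\le\frac1{100},$$

provided $c_{11}$ is small.

The processes under $\tilde{\mathbf P}$ and $\mathbf P_1$ can be coupled so that they agree until some $\ell_u$ exceeds $2$. By (18), this happens with probability at most $(3n/Q)\cdot T\cdot2N^{-5}\le6N^{-3}$. Hence the laws of $W_N$ under $\mathbf P_0$ and $\mathbf P_1$ have total variation distance less than $1/3$. Part a) follows from (14) and both parts of Lemma 1.

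*The sixth step of the proof* establishes the upper bounds.

For $m\in\mathcal H_{add}$ we have $m(x)=\sum_im(x_ie_i)-(d-1)m(0)$, where $e_i$ is the $i$-th unit vector. Interpolate these $d$ univariate functions by piecewise polynomials of degree $\lceil p\rceil-1$ on $s=\lfloor S/(c\log N)\rfloor$ intervals of equal length, and store the function values to precision $N^{-p}$. This gives a surrogate with uniform error $cs^{-p}$, and Lemma 3 proves b).

For c), let $c_{15}$ be large, and let $j_0\ge0$ be the largest integer such that $K_0=2^{j_0}$ satisfies

$$K_0^d\le\frac n{c_{15}\log N}\qquad\text{and}\qquad K_0^{d+p}\le\frac Nn. \tag{19}$$

For $0\le j\le j_0$, let $\tilde m_j$ be the piecewise tensor product interpolant of coordinate degree $\lceil p\rceil-1$ on the dyadic cubes of side $2^{-j}$, computed from values rounded to precision $N^{-p}$. Then $|\tilde m_j-m|\le c_{16}2^{-jp}$. Each piece needs a bounded number of evaluations and $O(\log N)$ bits.

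With $\tilde m_{-1}=\infty$ and $\tilde m_{j_0+1}=m$ we have

$$G(z)=\sum_{j=0}^{j_0+1}\sum_D\mathbf E\left\{I_D(X)\left(I_{\{\tilde m_j(X)\le z\}}-I_{\{\tilde m_{j-1}(X)\le z\}}\right)\right\},$$

where $D$ runs through the dyadic cubes of side $2^{-\min\{j,j_0\}}$.

We estimate these terms one at a time. For each term we compute the polynomials needed on $D$, average over $T_j$ fresh observations, add the result to a running sum with precision $N^{-2}$, and erase the polynomials. Here

$$T_j=\left\lfloor\frac N{c_{15}2^{jd}\log^2N}\right\rfloor\quad(j\le j_0),\qquad T_{j_0+1}=\left\lfloor\frac{nK_0^p}{c_{15}\log N}\right\rfloor.$$

If $c_6$ is large, then $j_0$ exists and all $T_j$ are positive. At level $j_0+1$ we evaluate $m(X)$ only if $X\in D$ and $|\tilde m_{j_0}(X)-z|\le c_{16}K_0^{-p}$, because otherwise the summand vanishes.

We use this estimate of $G$ in (3), which requires $O(\log N)$ bits. By (1) and (19), for large $c_{15}$ the $H$ iterations together take at most $N$ steps and at most $n/20$ evaluations on average. So the budget $n$ would be exceeded with probability at most $1/20$, and in that case we stop.

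Apart from rounding and stopping, the estimate of $G(z)$ is unbiased. By (1), the difference of indicators at level $j$ is nonzero with probability at most $c2^{-jp}$. Summing over the cubes and using (19), we bound the variance by

$$c\sum_{j=0}^{j_0+1}\frac{2^{-jp}}{T_j}\le c\log^3(N)\left(\frac{1+K_0^{d-p}}N+\frac{K_0^{-2p}}n\right)\le c\log^3(N)\left(\frac1N+\frac{K_0^{-2p}}n\right).$$

The maximality of $j_0$ gives $K_0^{-p}\le c\,(n/N)^{p/(d+p)}+c\,(\log(N)/n)^{p/d}$. Part c) now follows from Lemma 2 and Markov's inequality. $\square$
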